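# Lower bounds for epistemic uncertainty with application to variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian predictors report epistemic uncertainty (EU) through the posterior variance or the mutual information. Futami et al. bounded both from above in terms of the excess risk. We study how much smaller they can be at a fixed data distribution, for an arbitrary prior on an arbitrary bounded model. First, we show that the EU of a consistent Gibbs posterior, weighted by the inverse temperature, cannot be summable over the sample size unless the prior has an atom at the truth. The PAC-Bayesian rate is therefore optimal up to logarithms for every prior without such an atom. Next, we treat variational inference (VI). If the variational gap stays below a constant smaller than $\ln 2$ and a stability condition holds, summable EU forces the excess risk bound to reverse. The threshold $\ln 2$ is sharp. Finally, for Bayesian regression with Gaussian noise, a predictive excess risk $N^{-a+o(1)}$ and a mutual information $N^{-b+o(1)}$ can occur together if and only if $\max\{a/2,a-1/2\}\le b\le\max\{a,1\}$.

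## 1 Introduction

A prediction can be uncertain because labels are noisy or because too few examples have been seen. The second source, epistemic uncertainty (EU), guides decisions about collecting data and trusting a model. Those decisions go wrong when the reported EU disappears long before the error does.

Futami et al. [1] gave a frequentist analysis of the two usual measurements, the posterior variance and the mutual information. They identified both as a *Bayesian excess risk* (BER). They then bounded the sum of BER and the *prediction excess risk* (PER) through the excess risk (ER) of a posterior sample. For the squared loss, a PAC-Bayesian bound gives

$$\mathrm{PER}+\mathrm{BER}=\mathrm{ER}\le C\,\frac{\ln N}{N^{\alpha}}.\tag{1}$$

They also proposed a variational objective, rBER, to counter underestimation of EU.

Eq. (1) places no limit on underestimation, since it allows BER to be zero. The lower bounds that we know of either average over a truth drawn from the prior or use the structure of a particular class of models. A lower bound on ER does not help, because a posterior can concentrate tightly around a wrong function.

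Our starting point is that such a posterior must later move, and it can move only while it is uncertain. Our contributions are as follows.

- We prove a lower bound on the cumulative BER of Gibbs posteriors at every fixed truth (Theorem 1). It shows that the exponent in Eq. (1) cannot be improved for any prior without an atom at the truth.
- We prove a converse to Eq. (1) for approximate posteriors, with a sharp threshold $\ln2$ on the variational gap (Theorem 2).
- We determine all pairs of convergence exponents of PER and BER in Bayesian regression (Theorem 3).
- We transfer the lower bound to rBER, uniformly in its weight (Theorem 4).

## 2 Background of Gibbs posteriors and epistemic uncertainty

### 2.1 Gibbs posteriors

The data $Z_n=(X_n,Y_n)$ are i.i.d. from $\nu$. The model $f_\theta(x)$ is jointly measurable, and $p$ is a prior on $\theta$. We write $\|\cdot\|$ for the norm of $L^2(\nu(X))$, which we assume is separable. For a loss $l$, put $l_Z(\theta)=l(Y,f_\theta(X))$.

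**Assumption 1.** All $f_\theta$ and the target $f^*$ take values in $[-B,B]$. On this interval $l(y,\cdot)$ is twice continuously differentiable, with $|l'|\le G(y)$ and $|l''|\le H$. Here $G\ge1$ and $\sup_x\mathbb E[e^{sG(Y)}|x]<\infty$ for all $s$. The target is well specified in the sense that $\mathbb E[l'(Y,f^*(X))|X]=0$.

We assume this throughout. It covers logistic classification with bounded logits, and the squared loss with centered, uniformly sub-Gaussian noise. By *Gaussian regression* we mean $Y|X\sim\mathcal N(f^*(X),1)$ with $l(y,t)=(y-t)^2/2$.

For $0<\alpha\le1$, define

$$q_{N,\beta}(d\theta)\propto e^{-\beta\sum_{n\le N}l_{Z_n}(\theta)}p(d\theta),\qquad \beta_N=N^{\alpha-1},\qquad q_N=q_{N,\beta_N}.$$

Thus $q_N$ minimizes the training error plus $\mathrm{KL}(q|p)/N^\alpha$. This is the weighting with which the rate in Eq. (1) is normally obtained [2]. A constant factor in $\beta_N$ can be absorbed into $l$. For $\alpha=1$ and the log loss, $q_N$ is the Bayesian posterior.

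We say that the prior has an *atom at the truth* if $p(\|f_\theta-f^*\|=0)>0$. Positive constants $c,C$ may change between lines and never depend on $N$.

### 2.2 Epistemic uncertainty measurements

For a distribution $\rho$ on $\theta$, let $m_\rho=\mathbb E_\rho f_\theta$. Following [1], define

$$\mathrm{PER}^{(2)}(\rho)=\|m_\rho-f^*\|^2,\qquad \mathrm{BER}^{(2)}(\rho)=\mathbb E_\rho\|f_\theta-m_\rho\|^2,$$

and let $\mathrm{ER}^{(2)}(\rho)$ be their sum. Given a likelihood with predictive distribution $p^\rho$, define

$$\mathrm{PER}^{\log}(\rho)=\mathbb E_X\mathrm{KL}\big(\nu(\cdot|X)\,\big|\,p^\rho(\cdot|X)\big),\qquad \mathrm{BER}^{\log}(\rho)=\mathbb E_X\mathbb E_\rho\mathrm{KL}\big(p(\cdot|X,\theta)\,\big|\,p^\rho(\cdot|X)\big).$$

The last quantity is the mutual information. A subscript $N$ denotes the expectation at $\rho=q_N$. For example, $\mathrm{BER}^{(2)}_N=\mathbb E\,\mathrm{BER}^{(2)}(q_N)$.

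**Lemma 1.** For the Gaussian and logistic likelihoods, $\mathrm{BER}^{\log}(\rho)\ge c\,\mathrm{BER}^{(2)}(\rho)$. In Gaussian regression, $\mathrm{BER}^{\log}(\rho)\le\mathrm{BER}^{(2)}(\rho)/2$ and

$$\mathrm{PER}^{\log}(\rho)\asymp\mathbb E_X\big[(\mathbb E_\rho u)^2+(\mathbb E_\rho u^2)^2\big],\qquad u=f_\theta(X)-f^*(X).\tag{2}$$

The constants depend only on $B$.

Our lower bounds on the variance therefore also apply to the mutual information.

## 3 Analysis of the decay of epistemic uncertainty

We address three questions. **(Q1)** Can BER converge faster than Eq. (1) states? **(Q2)** How much approximation error can a lower bound tolerate? **(Q3)** Which rates of PER and BER are compatible? Complete proofs are in the Appendix.

### 3.1 A lower bound for every prior

**Theorem 1.**

(i) *Assume $\liminf_N\mathrm{ER}^{(2)}_N=0$. Then, for every $N\ge1$,*

$$\mathbb E\,q_N(\|f_\theta-f^*\|>0)\le C\sum_{n\ge N}n^{\alpha-1}\big(\mathrm{BER}^{(2)}_n+e^{-n}\big),\tag{3}$$

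*where $C$ depends only on the constants in Assumption 1. If the prior has no atom at the truth, then*

$$\sum_{N\ge1} N^{\alpha-1}\,\mathrm{BER}^{(2)}_N=\infty.\tag{4}$$

(ii) *Consider Gaussian regression with $\alpha=1$, and let $0<a<1$. Suppose that, for $\theta\sim q_N$, the quantity $N^{a/2}\|f_\theta-f^*\|$ converges in probability to a positive constant. Then*

$$\liminf_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\mathrm{BER}^{(2)}_n\ge\frac a2 .$$

*For each $a$, a one-parameter model attains equality.*

The proof follows the posterior mass of a ball around $f^*$. Let $g_{r,\eta}(\theta)$ equal $1$ when $\|f_\theta-f^*\|\le r$, equal $0$ when this distance is at least $(1+\eta)r$, and be linear in the distance in between.

**Lemma 2.** Let $\rho$ be any distribution and let $g$ take values in $[0,1]$. For a fresh observation $Z$ and $s\in[0,1]$, put $\rho^s\propto e^{-sl_Z}\rho$ and $D_s=\frac{d}{ds}\mathbb E_{\rho^s}g$. With $V=\mathrm{BER}^{(2)}(\rho)$,

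$$|\mathbb E_ZD_s|\le H\|m_\rho-f^*\|\,\|\mathrm{Cov}_\rho(g,f_\theta)\|+CV,\qquad \mathbb E_ZD_s^2\le CV.\tag{5}$$

For $g=g_{r,\eta}$,

$$|\mathbb E_ZD_s|\le(H/\eta+C)V.\tag{6}$$

Here $C$ depends only on the constants in Assumption 1.

The radius $r$ does not appear in Eq. (6). Moving the posterior into a ball costs a fixed amount of cumulative BER, however small the ball is. Without an atom, a consistent posterior pays this cost infinitely often.

By Eq. (4), $\mathrm{BER}^{(2)}_N$ is not $O(N^{-\alpha}(\ln N)^{-1-\epsilon})$ for any $\epsilon>0$. This answers Q1 for each model and prior separately. The cumulative form is necessary: in the example of Appendix C.2, the exact posterior is almost a point mass along a subsequence.

**Remark 1.** Well-specification and boundedness cannot simply be dropped. For $Y\sim\mathcal N(-1,1)$ and a uniform prior on the constants in $[0,1]$, the expected posterior variance is $O(N^{-2})$. For unbounded logits, take $X$ uniform on $[0,1]$, $Y=0$, and deterministic classifiers $1\{x<2^{-j}\}$ with prior weights proportional to $2^{-j^3}$. If $J$ is the smallest index consistent with the data, the posterior entropy is $O(J^22^{-3J^2})$. Since $J\ge\frac12\log_2N$ except with probability at most $e^{-\sqrt N}$, the mutual information decays faster than every power of $N$.

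### 3.2 A sharp threshold for variational inference

Let $\alpha=1$, and let $\hat q_N$ be any distribution computed measurably from the first $N$ observations. Its *variational gap* is $\mathrm{KL}(\hat q_N|q_N)$. For the log loss, this is the log evidence minus the evidence lower bound.

Theorem 1 does not pass to $\hat q_N$ by continuity. An arbitrarily small gap permits the removal of a tail that carries nearly all the variance.

**Theorem 2.**

(i) *For every $\Delta<\ln2$ there is a constant $K$, depending only on $\Delta$, with the following property. Consider the event on which*

- (a) *$\mathrm{KL}(\hat q_N|q_N)\le\Delta$ for all large $N$;*
- (b) *$\mathrm{TV}(q_N,q_{N+1})\to0$;*
- (c) *$\liminf_N\mathrm{PER}^{(2)}(\hat q_N)=0$.*

*Almost surely on this event, either $\sum_N\mathrm{BER}^{(2)}(\hat q_N)=\infty$, or*

$$\mathrm{ER}^{(2)}(\hat q_N)\le K\,\mathrm{BER}^{(2)}(\hat q_N)\quad\text{for all large }N.\tag{7}$$

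(ii) *For every $0<a<1$ there are a Gaussian regression model, a prior and a variational family whose exact VI solution almost surely satisfies (b), (c) and*

$$\mathrm{KL}(\hat q_N|q_N)\le\ln2+o(1),\qquad \mathrm{BER}^{(2)}(\hat q_N)=0,\qquad\mathrm{PER}^{(2)}(\hat q_N)\asymp N^{-a}.$$

Under (a), a ball around the mean of $\hat q_N$, with squared radius proportional to its BER, holds more than half of $q_N$. The proof charges each transfer of this majority to the radii of the balls during the transfer. It conditions on a neighborhood of the transfer, so distant tails do not enter.

Below the threshold, then, the EU can be summable only if the prediction error is summable too. At the threshold, VI can report zero EU forever.

**Remark 2.** Condition (c) follows from Eq. (1) by Fatou's lemma. Condition (b) concerns only the exact posterior. We have

$$\mathrm{TV}(q_N,q_{N+1})\le e^{CG(Y_{N+1})}\,\mathbb E_{q_N}\|f_\theta-f^*\|_\infty,$$

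and the first factor is almost surely $N^{o(1)}$. So (b) holds whenever the second factor decays at some polynomial rate. For uniformly Lipschitz functions on a cube with input density bounded below, almost sure polynomial decay of $\mathrm{ER}^{(2)}(q_N)$ suffices.

### 3.3 All attainable convergence rates

**Theorem 3.** *Let $a,b>0$. There is a Gaussian regression problem with a bounded model and a fixed prior whose Bayesian posterior satisfies*

$$\mathrm{PER}^{\log}_N=N^{-a+o(1)},\qquad\mathrm{BER}^{\log}_N=N^{-b+o(1)}$$

*if and only if*

$$\max\{a/2,\ a-1/2\}\ \le\ b\ \le\ \max\{a,\ 1\}.\tag{8}$$

The upper bound on $b$ comes from Eq. (3). The lower bounds come from the fact that a large ER is visible in the second moment of the residuals. For sufficiency, we place constant functions on one half of the input space and rapidly oscillating functions on the other.

When the truth is drawn from the prior, the averages of PER and BER both equal the minimum excess risk of [3]. Eq. (8) shows what remains of this equality at a fixed truth. If the error is $N^{-a}$ with $a\le1$, the EU can have any exponent between those of $N^{-a/2}$ and $N^{-1}$, and no other. If $a>1$, underestimation by a polynomial factor is impossible.

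### 3.4 Lower bound for the regularized objective

In Gaussian regression, let $q^\lambda_N$ minimize the rBER objective of [1] over all distributions:

$$J^\lambda_N(\rho)=\frac12\sum_{n\le N}\Big[(Y_n-m_\rho(X_n))^2+\lambda\mathrm{Var}_\rho f_\theta(X_n)\Big]+\mathrm{KL}(\rho|p).$$

Then $q_N^1$ is the Bayesian posterior. Lowering $\lambda$ raises the total variance on the training inputs. We need a comparison on test inputs.

**Theorem 4.** *There is $c>0$, depending only on $B$, such that for all $N$, all priors and all $\lambda\in[0,1]$,*

$$\mathbb E\,\mathrm{BER}^{(2)}(q^\lambda_N)\ge c\,\mathbb E\,\mathrm{BER}^{(2)}(q^1_N).$$

*Suppose that the prior charges every ball around $f^*$ and has no atom at the truth. Then $\sum_N\mathbb E\,\mathrm{BER}^{(2)}(q^{\lambda_N}_N)=\infty$ for every deterministic sequence $\lambda_N\in[0,1]$.*

## 4 Relation to existing work

Xu and Raginsky [3] introduced the minimum excess risk. Hafez-Kolahi et al. [4] bounded it below by rate-distortion theory, obtaining order $d/N$ for smooth $d$-dimensional models. These results average over the prior. At a fixed truth, Jain and Bates [5] derived the $1/N$ behavior of the mutual information in regular models. Watanabe [6] obtained the limit of the scaled posterior variance in analytic singular regression. These are the closest results to Theorem 1, which needs neither regularity in $\theta$ nor a finite dimension.

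Castillo [7] proved lower bounds on the distance between a posterior sample and the truth. Such bounds concern ER and leave its division into PER and BER open. Gaussian priors with mismatched smoothness are known to give different rates for error and spread [8]. To our knowledge, the set of all possible pairs had not been determined.

For VI, bounded gaps preserve consistency [9], while small gaps need not preserve variances [10]. Mean-field VI can even increase the predictive variance in linear models [11]. Theorem 2 gives a guarantee along the whole sequence of sample sizes, without specifying a variational family. The objective $J_N^\lambda$ is a form of Q-aggregation [12].

Several tools below are standard. The covariance formula behind Lemma 2 is a discrete counterpart of the filtering equation used in stochastic localization [13]. The evidence identity and testing argument in Appendix D follow Barron [14] and Schwartz [15]. Random-sign alternatives come from nonparametric testing [16].

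## 5 Conclusion

We showed that a Gibbs posterior pays a fixed amount of EU each time it moves into a smaller neighborhood of the truth. This makes the PAC-Bayesian exponent optimal for every prior without an atom at the truth, and it leads to the exact set of attainable rates. A version survives variational gaps below $\ln2$ and fails at that threshold. We have not determined whether condition (b) can be removed in Gaussian regression.

## Appendix A. Proof of Lemma 1

Fix $x$. Let $F(t)$ be the model probability of $\{Y>0\}$ at output $t$. Pinsker's inequality bounds the mutual information below by $2\mathrm{Var}_\rho F(f_\theta(x))$, and $F'\ge c$ on $[-B,B]$. In the Gaussian case, replacing $p^\rho$ by $\mathcal N(m_\rho(x),1)$ can only increase the average KL divergence. This gives the upper bound.

For Eq. (2), put $\xi=Y-f^*(x)$. Under $p^\rho$, we have $\mathbb Ee^{i\xi/B}=e^{-1/(2B^2)}\mathbb E_\rho e^{iu/B}$. Hence $\mathbb E_\rho[1-\cos(u/B)]$ and $|\mathbb E_\rho\sin(u/B)|$ are at most $C$ times the total variation distance between $p^\rho(\cdot|x)$ and $\nu(\cdot|x)$. For $|t|\le2$, we have $1-\cos t\ge t^2/3$ and $|\sin t-t|\le t^2$. The same bound therefore holds for $\mathbb E_\rho u^2$ and $|\mathbb E_\rho u|$. Pinsker's inequality gives the lower bound.

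For the upper bound, the density ratio $R=\mathbb E_\rho e^{u\xi-u^2/2}$ satisfies

$$|R-1|\le|\xi||\mathbb E_\rho u|+Ce^{C|\xi|}\mathbb E_\rho u^2,\qquad R^{-1}\le Ce^{C|\xi|}.$$

Now use $\mathrm{KL}\le\chi^2=\mathbb E_{\xi\sim\mathcal N(0,1)}[(R-1)^2/R]$. ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Lemma 2

The oscillation of $l_Z$ is at most $2BG(Y)$, so $d\rho^s/d\rho\le e^{2BG(Y)}$. Centering $l_Z$ at $l(Y,m_\rho(X))$ gives

$$\mathrm{Var}_{\rho^s}l_Z\le G(Y)^2e^{2BG(Y)}\mathrm{Var}_\rho f_\theta(X).$$

The right side has expectation at most $CV$. Moreover,

$$D_s=-\mathrm{Cov}_{\rho^s}(g,l_Z),\qquad \partial_sD_s=\mathbb E_{\rho^s}\big[(g-\mathbb E_{\rho^s}g)(l_Z-\mathbb E_{\rho^s}l_Z)^2\big].$$

Both $D_s^2$ and $|\partial_sD_s|$ are at most $\mathrm{Var}_{\rho^s}l_Z$. Thus $\mathbb E_ZD_s^2\le CV$ and $\mathbb E_Z|D_s-D_0|\le CV$.

Put $\psi(x)=\mathbb E[l'(Y,m_\rho(x))|x]$. Well-specification gives $\|\psi\|\le H\|m_\rho-f^*\|$. Taylor expansion of the loss at $m_\rho$ gives

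$$\big|\mathbb E_ZD_0+\langle\psi,\mathrm{Cov}_\rho(g,f_\theta)\rangle\big|\le HV/2.$$

This proves Eq. (5).

Write $g_{r,\eta}=\chi(\|f_\theta-f^*\|)$, $M=\|m_\rho-f^*\|$ and $R=(1+\eta)r$. For all $t\ge0$,

$$M|\chi(t)-\chi(M)|\le(1+1/\eta)|t-M|.$$

For $M\le R$, this follows from the Lipschitz constant $1/(\eta r)$. For $M>R$, only $t<R$ matters, and then $\chi(t)\le(1+1/\eta)(1-t/R)\le(1+1/\eta)(1-t/M)$.

Since $\mathrm{Cov}_\rho(g,f_\theta)=\mathbb E_\rho[(g-\chi(M))(f_\theta-m_\rho)]$, we obtain $M\|\mathrm{Cov}_\rho(g,f_\theta)\|\le(1+1/\eta)V$. This proves Eq. (6). ∎

### B.2 Proof of Theorem 1(i)

Let $h(n,\beta)=\mathbb E\,\mathbb E_{q_{n,\beta}}g_{r,1}$. Integrating Eq. (6) over $s\in[0,\beta_n]$ gives

$$|h(n+1,\beta_n)-h(n,\beta_n)|\le C\beta_n\mathrm{BER}^{(2)}_n.$$

It remains to change the temperature. The derivative $\partial_\beta h(n+1,\beta)$ is a sum of $n+1$ expected covariances, which are equal by exchangeability. It therefore equals $(n+1)\mathbb ED_\beta$ with $\rho=q_{n,\beta}$. Hence

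$$|\partial_\beta h(n+1,\beta)|\le C(n+1)\,\mathbb E\,\mathrm{BER}^{(2)}(q_{n,\beta}).$$

For $\beta\in[\beta_{n+1},\beta_n]$ we have $\beta_n-\beta\le\beta_n/n$. Thus $dq_{n,\beta}/dq_n\le e^{2B\bar G}$, where $\bar G=n^{-1}\sum_{i\le n}G(Y_i)$. A Chernoff bound gives $\mathbb P(\bar G>C)\le e^{-n}$. Consequently $\mathbb E\,\mathrm{BER}^{(2)}(q_{n,\beta})\le C(\mathrm{BER}^{(2)}_n+e^{-n})$, and

$$|h(n+1,\beta_{n+1})-h(n,\beta_n)|\le C\beta_n(\mathrm{BER}^{(2)}_n+e^{-n}).$$

By Markov's inequality, $\limsup_nh(n,\beta_n)=1$. Summing over $n\ge N$ bounds $1-h(N,\beta_N)$ by the right side of Eq. (3). Letting $r\downarrow0$ proves Eq. (3).

Without an atom, the left side of Eq. (3) is $1$ for all $N$. The tails of the series do not vanish, which proves Eq. (4). ∎

### B.3 Proof of Theorem 1(ii)

Let $r_N$ be $N^{-a/2}$ times the limiting constant. Fix $\eta>0$, and put $N_k=\lceil\Lambda^k\rceil$, where $\Lambda^{a/2}=(1+\eta)(1+\eta^2)$. Take $r=(1+\eta^2/2)r_{N_{k+1}}$. The expected posterior mean of $g_{r,\eta}$ is $o(1)$ at $N_k$ and $1-o(1)$ at $N_{k+1}$. Eq. (6) with $H=1$ gives

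$$\sum_{N_k\le n<N_{k+1}}\mathrm{BER}^{(2)}_n\ge\frac{1-o(1)}{1/\eta+C}.$$

The lower limit in the theorem is therefore at least $[(1/\eta+C)\ln\Lambda]^{-1}$, which tends to $a/2$ as $\eta\downarrow0$.

For equality, take $f^*=0$ and constant functions $t\in[0,1]$. Use the prior density proportional to $\exp(-t^{-\kappa})$, where $\kappa=2/a-2$. With $\bar Y$ the mean label, the posterior density is proportional to $e^{-U}$, where

$$U(t)=N(t-\bar Y)^2/2+t^{-\kappa}.\tag{9}$$

Almost surely, $|\bar Y|\le N^{-1/2}\ln N$ eventually. The minimizer then satisfies $\hat t\sim(\kappa/N)^{a/2}$, and $U''(\hat t+s/\sqrt N)/N\to\kappa+2=2/a$ locally uniformly in $s$. Since $U''\ge N$, dominated convergence gives $N\mathrm{Var}(t)\to a/2$. In particular, $t/\hat t\to1$ in probability.

The Brascamp–Lieb inequality states that a density proportional to $e^{-U}$ on an interval, with $U''\ge N$, has variance at most $1/N$. Bounded convergence now gives $N\,\mathrm{BER}^{(2)}_N\to a/2$. ∎

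## Appendix C. Proof of Theorem 2

### C.1 Part (i)

In all norms below we translate functions so that $f^*=0$.

**Majority balls.** The binary divergence satisfies $\mathrm{kl}(1|1/2)=\ln2$. We can therefore choose $\epsilon>0$ and $\gamma>1/2$ such that $\mathrm{kl}(x|y)>\Delta$ whenever $x\ge1-\epsilon$ and $y\le\gamma$. Put

$$c_n=m_{\hat q_n},\qquad s_n^2=\mathrm{BER}^{(2)}(\hat q_n)/\epsilon,\qquad A_n=\{\theta:\|f_\theta-c_n\|\le s_n\}.$$

Markov's inequality gives $\hat q_n(A_n)\ge1-\epsilon$. Under (a), data processing gives $q_n(A_n)>\gamma$ eventually.

Let $E$ be the event that (a)–(c) hold and $\sum s_n^2<\infty$. We show that $\|c_n\|\le18s_n$ eventually, almost surely on $E$. This gives Eq. (7) with $K=1+324/\epsilon$.

**Anchors.** Set $n_0=1$, and write $\bar c_k=c_{n_k}$ and $\bar s_k=s_{n_k}$. The next anchor $n_{k+1}$ is the first $n>n_k$ at which

$$\|c_n-\bar c_k\|>3\max\{s_n,\bar s_k\}\qquad\text{or}\qquad s_n<\bar s_k/2.$$

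Call step $k$ a *jump* if the first condition holds, and a *descent* otherwise. Put $d_k=\|\bar c_{k+1}-\bar c_k\|$. For $n_k\le n<n_{k+1}$,

$$\bar s_k\le2s_n,\qquad\|c_n-\bar c_k\|\le6s_n.\tag{10}$$

We first prove that, almost surely on $E$,

$$\sum_{\text{jumps }k}\eta_k<\infty,\qquad\text{where }\eta_k=\frac{d_k}{\|\bar c_k\|+d_k}.\tag{11}$$

**Transfers have finite total weight.** Fix a scale $\sigma\in\{2^j:j\in\mathbb Z\}$. Call $m$ a *$\sigma$-start* if it is an anchor or if $s_m\le\sigma$. Let $m^+$ be the next $\sigma$-start, possibly infinite. Then $s_i>\sigma$ for $m<i<m^+$. Define

$$O=\{\theta:\|f_\theta-c_m\|\le70\sigma\},\qquad \pi_i=q_i(A_m\mid O),\qquad \omega=\frac{\sigma}{\|c_m\|+\sigma}.$$

Call the start *active* if $p(O)>0$ and $\pi_{m+1}\ge1/2$. An active start is a *transfer of weight $\omega$* if $m^+<\infty$ and $\pi_{m^+}\le1-\gamma$.

The conditional distribution $q_i(\cdot\mid O)$ obeys the same update rule as $q_i$. Its mean lies within $70\sigma$ of $c_m$, and its BER is at most $(70\sigma)^2$. Write $\mathbb E_i$ for expectation given $Z_1,\dots,Z_i$. For $i>m$, Eq. (5) with $g=1_{A_m}$ gives

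$$|\mathbb E_i[\pi_{i+1}-\pi_i]|\le C\sigma(\|c_m\|+\sigma),\qquad\mathbb E_i(\pi_{i+1}-\pi_i)^2\le C\sigma^2.$$

The function $\phi(x)=(1/2-x)_+^2$ has a bounded Lipschitz derivative on $[0,1]$. Therefore

$$\omega\,\mathbb E_i[\phi(\pi_{i+1})-\phi(\pi_i)]\le C\sigma^2.\tag{12}$$

Let $T$ be the first $n$ with $\sum_{i\le n}s_i^2>M$, and fix a finite horizon $N$. Sum Eq. (12) over active starts $m$ and times $m<i<\min\{m^+,T,N\}$. Whether a pair $(m,i)$ is included is known at time $i$, and each $i$ occurs at most once.

For each start, the increments telescope from $\phi(\pi_{m+1})=0$. Their weighted sum is nonnegative, and it is at least $\omega(\gamma-1/2)^2$ for a completed transfer. Letting $N\to\infty$ gives

$$\mathbb E\Big[1\{T=\infty\}\sum_{\text{transfers at scale }\sigma}\omega\Big]\le C\,\mathbb E\sum_{i<T}\sigma^21\{s_i>\sigma\}.$$

Since $\sum_{\sigma<s_i}\sigma^2\le2s_i^2$, the sum over all scales is at most $CM$. As $M$ is arbitrary, the total weight of transfers is almost surely finite on $\{\sum s_n^2<\infty\}$.

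**Every late jump is a transfer.** Work on $E$. For a jump $k$, put $n=n_{k+1}$ and $d=d_k$. Choose the scale with $d/40<\sigma\le d/20$, and let $m$ be the last $\sigma$-start before $n$. Then $m\ge n_k$ and $m^+=n$.

If $m=n_k$, then $c_m=\bar c_k$ and $s_m<d/3$. Otherwise $s_m\le\sigma$, and Eq. (10) gives $\|c_m-\bar c_k\|\le0.3d$. In both cases,

$$s_m,s_n<d/3,\qquad0.7d\le\|c_n-c_m\|\le1.3d.$$

So $A_m$ and $A_n$ are disjoint subsets of $O$. For large $k$, condition (b) gives

$$\pi_{m+1}\ge q_{m+1}(A_m)\ge\gamma-\mathrm{TV}(q_m,q_{m+1})\ge1/2.$$

Also $\pi_n\le1-q_n(A_n\mid O)\le1-\gamma$. This is a transfer of weight at least $\eta_k/40$. Different jumps give different starts, which proves Eq. (11).

**Conclusion.** Suppose there is a last anchor $n_k$. Eq. (10) and $s_n\to0$ give $c_n\to\bar c_k$. Condition (c) forces $\bar c_k=0$, so $\|c_n\|\le6s_n$ for $n\ge n_k$.

Otherwise put $e_k=\|\bar c_k\|-6\bar s_k$. At a descent, $d_k\le3\bar s_k$ and $\bar s_{k+1}<\bar s_k/2$, so $e_{k+1}\ge e_k$. At a jump with $\eta_k<1/6$, we have $\bar s_{k+1}<d_k/3$, so

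$$e_{k+1}\ge\|\bar c_k\|-3d_k\ge(1-6\eta_k)\|\bar c_k\|\ge(1-6\eta_k)e_k.$$

If $e_k>0$ for some sufficiently large $k$, Eq. (11) implies $\inf_{j\ge k}e_j>0$. Eq. (10) then gives $\liminf\|c_n\|>0$, contradicting (c). Hence $\|\bar c_k\|\le6\bar s_k$ eventually, and Eq. (10) gives $\|c_n\|\le18s_n$. ∎

### C.2 Part (ii)

Take $f^*=0$ and the constant functions $t\in[0,1]$. Put prior mass proportional to $\exp(-t^{-\kappa})$ on the points $t=2^{-j}$, $j\ge1$, where $\kappa=2/a-2$. The posterior weights are proportional to $e^{-U(t)}$, with $U$ as in Eq. (9).

Almost surely, for large $N$, two consecutive atoms enclose the minimizer $\hat t\asymp N^{-a/2}$. Since $U''\ge N$, the value of $U$ at any other atom exceeds its value at the nearer of these two by at least $cN^{1-a}$. There are $O(\ln N)$ atoms above $N^{-2/\kappa}$. The remaining atoms have total unnormalized weight $O(e^{-N^2})$, whereas the largest weight is at least $e^{-CN}$. The two enclosing atoms therefore carry posterior mass $1-O(e^{-cN^{1-a}})$. In particular, (b) holds by Remark 2.

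Let the variational family consist of point masses. VI selects the heaviest atom. Its gap is at most $\ln2+o(1)$, its BER is zero, and its PER is of order $N^{-a}$. ∎

## Appendix D. Proof of Theorem 3

By Lemma 1, the two versions of BER have the same exponent.

### D.1 Evidence and tests

Put $u_\theta=f_\theta-f^*$. Let $L_\theta$ be the likelihood ratio of $\theta$ to the truth on $N$ observations. Define $W_N=\int L_\theta\,dp$ and $w=p(\|u_\theta\|=0)$. Then $\mathbb EW_N=1$, $W_N\ge w$ almost surely, and

$$\mathrm{PER}^{\log}_N=\mathbb E\ln W_N-\mathbb E\ln W_{N+1}.\tag{13}$$

For $0<\tau\le1$, let $E_\tau=\{N^{-1}\sum_n(Y_n-f^*(X_n))^2\le1+\tau/2\}$. Under parameter $\theta$, the summands are uniformly sub-exponential with mean $1+\|u_\theta\|^2$. Bernstein's inequality gives

$$\mathbb P(E_\tau^c)\le e^{-cN\tau^2},\qquad\mathbb E\Big[1_{E_\tau}\int_{\|u_\theta\|^2>\tau}L_\theta\,dp\Big]\le e^{-cN\tau^2}.\tag{14}$$

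Consequently, for any $v>0$,

$$\mathbb E\,q_N(\|u_\theta\|^2>\tau)\le\mathbb P(W_N<v)+(1+1/v)e^{-cN\tau^2}.\tag{15}$$

The set $\{0<\|u_\theta\|^2\le\tau\}$ contributes its prior mass to $\mathbb EW_N$, and this mass vanishes as $\tau\downarrow0$. Together with Eq. (14), this shows that $W_N\to w$ in probability.

If $w=0$, Fatou's lemma applied to $W_N-1-\ln W_N$ gives $\sum_N\mathrm{PER}^{\log}_N=\infty$. If $w>0$, the variables $\ln W_N$ are uniformly integrable. Eq. (13) then gives

$$T_N:=\sum_{n\ge N}\mathrm{PER}^{\log}_n=\mathbb E\ln\frac{W_N}w,\qquad \delta_N:=\mathbb E\,q_N(\|u_\theta\|>0)=\mathbb E\Big[1-\frac w{W_N}\Big].\tag{16}$$

### D.2 Necessity

Eq. (2) and Jensen's inequality give $\mathrm{BER}^{(2)}_N\le\mathrm{ER}^{(2)}_N\le C(\mathrm{PER}^{\log}_N)^{1/2}$. Hence $b\ge a/2$, and $\mathrm{ER}^{(2)}_N\to0$.

Suppose $a>1$. Then PER is summable, so $w>0$ and $\delta_N\le T_N\le N^{1-a+o(1)}$. Eq. (15) with $v=w$ and $\tau=N^{-1/2}\ln N$ gives

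$$\mathrm{ER}^{(2)}_N\le\tau\delta_N+Ce^{-c\ln^2N}\le N^{1/2-a+o(1)}.$$

Thus $b\ge a-1/2$. For $a\le1$, this already follows from $b\ge a/2$.

Suppose $b>1$. Eq. (3) gives $w>0$ and $\delta_N\le N^{1-b+o(1)}$. For $x\ge1$ and $A\ge e$,

$$\ln x\le(1+\ln A)(1-1/x)+x\,\frac{\ln A}{A}.$$

The first term suffices for $x\le A$, and the second for $x>A$. Taking $x=W_N/w$ and $A=N^b$ in Eq. (16) gives $T_N\le N^{1-b+o(1)}$. The terms with $N\le n\le2N$ give $T_N\ge N^{1-a+o(1)}$. Hence $b\le a$.

### D.3 Two building blocks

Let $f^*=0$ and let $X$ be uniform on $[0,1]$. Draw $t\in[0,1]$ from the following law $\mu_a$.

- For $a\le1$, its density is proportional to $\exp(-t^{-\kappa})$, where $\kappa=2/a-2$.
- For $a>1$, it has mass $1/2$ at zero and density $\frac k2t^{k-1}$ on $(0,1]$, where $k=2a-2$.

In the *constant block*, $f_\theta\equiv t$. In the *rough block*, $f_\theta=\pm\sqrt t$, with independent uniform signs on the dyadic intervals of length $2^{-\lceil1/t\rceil}$, and $f_\theta=0$ if $t=0$. Write $\langle\cdot\rangle$ for posterior expectation. Call a sequence *negligible* if it is $O(N^{-j})$ for every $j$.

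**Lemma 3.** Put $t_0=N^{-\min\{a,1\}/2}$ and $\tau=t_0\ln N$. In both blocks, $\mathbb E\,q_N(t>\tau)$ is negligible, and

$$\mathbb E\langle t\rangle=N^{-\max\{a/2,\,a-1/2\}+o(1)},\qquad\mathbb E\langle t^2\rangle\le N^{-a+o(1)}.$$

In the constant block, also $\mathbb E[\langle t\rangle^2]\ge N^{-a+o(1)}$.

*Proof.* Let $L(t)$ be the likelihood ratio, averaged over the signs in the rough block. In the constant block, $\ln L(t)=t\sum_nY_n-Nt^2/2$.

Except with negligible probability, all training inputs and the test input are more than $2^{-\ln^2N}$ apart. For $t\le\ln^{-2}N$, they then lie in different dyadic intervals. In the rough block this gives $L(t)=\prod_ne^{-t/2}\cosh(\sqrt t\,Y_n)$. Using $|\ln\cosh z-z^2/2|\le z^4/12$, we get

$$|\ln L(t)|\le\frac t2\Big|\sum_n(Y_n^2-1)\Big|+\frac{t^2}{12}\sum_nY_n^4.$$

So in both blocks, except with negligible probability,

$$|\ln L(t)|\le t\sqrt N\ln N+Nt^2\qquad\text{for all }t\le\ln^{-2}N.\tag{17}$$

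Eq. (15) holds for the set $\{t>\tau\}$ in both blocks. In the rough block $\|u_\theta\|^2=t$, and in the constant block we replace $E_\tau$ by $\{\bar Y\le\tau/2\}$. For $a>1$, we have $W_N\ge1/2$. For $a\le1$, integration over $[t_0/2,t_0]$ gives $\ln W_N\ge-CN^{1-a}\ln N$ whenever Eq. (17) holds, while $N\tau^2=N^{1-a}\ln^2N$. This proves the first claim.

Put $t_1=t_0/\ln N$. For $a\le1$, the upper moment bounds follow from the first claim. Whenever Eq. (17) holds,

$$\frac{q_N(t\le t_1/4)}{q_N(t_1/2\le t\le t_1)}\le\exp\Big(-(4^\kappa-2^\kappa)t_1^{-\kappa}+2t_1\sqrt N\ln N+2Nt_1^2\Big)\le C.$$

For $a=1$ each term in the exponent is bounded, and for $a<1$ the negative term dominates. Thus $\langle t\rangle\ge ct_1$, which gives both lower bounds.

For $a>1$, we have $\mathbb E\,q_N(0<t\le\tau)\le2\mu_a((0,\tau])=\tau^k$. This gives the upper moment bounds. With probability at least $1/2-o(1)$, both $W_N\le2$ and Eq. (17) hold. Integration over $[t_1/2,t_1]$ then gives $\langle t\rangle\ge ct_1^{k+1}=N^{1/2-a+o(1)}$.

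Finally, consider the constant block with $a>1$, and put $z=\sqrt N\bar Y$. The event $0\le z-\sqrt{k\ln N}\le1$ has probability $N^{1-a+o(1)}$. On this event, for $j=0,1$,

$$\int_{t>0}t^jL(t)\,d\mu_a=\frac k2N^{-(k+j)/2}e^{z^2/2}\int_0^{\sqrt N}s^{k+j-1}e^{-(s-z)^2/2}ds=N^{-j/2+o(1)}.$$

Hence $\langle t\rangle=N^{-1/2+o(1)}$ on the event, which proves the last claim. ∎

### D.4 Sufficiency

Let $(a,b)$ satisfy Eq. (8).

First use the constant block with $\mu_a$. Eq. (2) and Lemma 3 give $\mathrm{PER}^{\log}_N=N^{-a+o(1)}$. For $a\le1$, Brascamp–Lieb gives $\mathrm{BER}^{(2)}_N\le1/N$. For $a>1$, we have $\mathrm{BER}^{(2)}_N\le\mathbb E\langle t^2\rangle$. In both cases $\mathrm{BER}^{(2)}_N\le N^{-b+o(1)}$.

Next use the rough block with $\mu_{a'}$, where $a'=\min\{2b,b+1/2\}\ge a$. When the inputs are separated and $t\le\ln^{-2}N$, the sign at the test input remains uniform under the posterior. Thus $\mathrm{PER}^{(2)}_N$ is negligible, while $\langle f_\theta(X)^2\rangle=\langle t\rangle$. Lemma 3 and Eq. (2) give

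$$\mathrm{BER}^{(2)}_N=N^{-b+o(1)},\qquad\mathrm{PER}^{\log}_N\le N^{-a'+o(1)}.$$

Place the two blocks on two equally likely copies of $[0,1]$, with independent priors. The posterior factorizes. Each risk is therefore the average of the two block risks, evaluated at binomial sample sizes. These sizes lie in $[N/3,2N/3]$ except with exponentially small probability, and all the risks are bounded. The combined model has exponents $(a,b)$. ∎

## Appendix E. Proof of Theorem 4

Write $\psi_n(\rho)$ for the contribution of $Z_n$ to $J^\lambda_N$. It is convex, because

$$2\psi_n(\rho)=(1-\lambda)(Y_n-m_\rho(X_n))^2+\lambda\mathbb E_\rho(Y_n-f_\theta(X_n))^2.$$

Sublevel sets of $\mathrm{KL}(\cdot|p)$ are weakly compact in $L^1(p)$, each $\psi_n$ is weakly continuous, and KL is strictly convex. So a unique minimizer exists. First-order optimality shows that it is the Gibbs measure for the linearization of $\sum_n\psi_n$ at that minimizer. Convexity then gives

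$$J_N^\lambda(\rho)\ge J^\lambda_N(q^\lambda_N)+\mathrm{KL}(\rho|q^\lambda_N).$$

Put $\rho=q^\lambda_N$, $\rho'=q^\lambda_{N+1}$ and $(X,Y)=Z_{N+1}$. Let $\xi=f_\theta(X)-m_\rho(X)$ and $r=Y-m_\rho(X)$. Optimality of $\rho'$ and the preceding inequality yield

$$\mathrm{KL}(\rho'|\rho)\le\psi_{N+1}(\rho)-\psi_{N+1}(\rho')\le r\,\mathbb E_{\rho'}\xi+\tfrac12\mathbb E_\rho\xi^2.$$

The change-of-measure inequality gives $\mathbb E_{\rho'}[r\xi+\xi^2]\le\mathrm{KL}(\rho'|\rho)+\ln\mathbb E_\rho e^{r\xi+\xi^2}$. Since $\mathbb E_\rho\xi=0$ and $|\xi|\le2B$, the logarithm is at most $Ce^{C|Y|}\mathbb E_\rho\xi^2$. The terms $r\,\mathbb E_{\rho'}\xi$ cancel, leaving

$$\mathrm{Var}_{\rho'}f_\theta(X)\le Ce^{C|Y|}\mathrm{Var}_\rho f_\theta(X).$$

Let $S(\lambda)=\frac1{N+1}\sum_{n\le N+1}\mathrm{Var}_{q^\lambda_{N+1}}f_\theta(X_n)$. By exchangeability, $\mathbb ES(\lambda)\le C\,\mathbb E\,\mathrm{BER}^{(2)}(q^\lambda_N)$. Adding the optimality inequalities for the weights $\lambda$ and $1$ gives $S(\lambda)\ge S(1)$. Finally, $dq^1_{N+1}/dq^1_N\ge e^{-2BG(Y)}$, so $\mathbb ES(1)\ge c\,\mathbb E\,\mathrm{BER}^{(2)}(q^1_N)$. These three inequalities prove the comparison.

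For the last claim, Eq. (13) and Jensen's inequality give, for every $s>0$,

$$\sum_{n<N}\mathrm{PER}^{\log}_n\le Ns^2/2-\ln p(\|u_\theta\|\le s).$$

Thus $\liminf_N\mathrm{PER}^{\log}_N=0$, and Eq. (2) gives $\liminf_N\mathrm{ER}^{(2)}_N=0$. Theorem 1(i) now applies to $q_N^1$. ∎
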